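# Moment Thresholds and Euler Escape in Brownian Interpolant Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which moments Euler sampling of Brownian interpolants needs when the endpoint coupling is arbitrary. Earlier guarantees assume at least a second displacement moment. Given a finite $p$th displacement moment and a finite $q$th source moment, the early-stopped output converges in total variation for every coupling if and only if $p\ge1$ or $1/p+1/q\le2$. Outside this region, one fixed coupling makes exact-drift Euler send an arbitrarily large fraction of its mass to infinity, although a diffusion with the same drift has the correct marginals. For $p<1/2$ this happens with a bounded source and without tuning the coupling to the grid. Inside the region we find the exact worst-case exponent. For $p\le2$, it is $p-1$ with unrestricted sources and $(2p-1)/3$ with bounded sources. In particular, a second displacement moment gives a uniform $\widetilde O(1/N)$ rate. Fixed-law convergence at exactly $p=1/2$ with a bounded source remains open.

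## 1 Introduction

A Brownian interpolant sampler moves a particle with the average velocity of the bridges passing near it. An endpoint pair of mass $w$ and displacement $u$ adds about $wu$ to this average, but only while its bridge is nearby. A fast bridge is nearby for a very short time. If that moment is a grid time, Euler–Maruyama (EM) applies the contribution for a whole step. Rare large displacements can therefore corrupt the samples of typical pairs.

Han (2026) proved that a second displacement moment gives fixed-law convergence for arbitrary couplings, and left uniform terminal rates at that moment open. We study how far the assumption can be lowered, and what each weaker assumption costs. We answer both questions in total variation (TV), with the same grid and the same measure of drift error.

A first displacement moment suffices, and no weaker moment does. Source moments lower the threshold further, along the curve $1/p+1/q=2$. For example, EM is consistent for every coupling of a Gaussian source with a Cauchy target. It is also consistent for independent Cauchy endpoints.

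No source moment moves the threshold below $1/2$. We give a coupling in which most of the source lies on a Cantor set and has displacement zero. EM sends essentially all of those particles to infinity.

Within the consistent region, a localized upper bound and one family of finitely supported couplings identify the worst-case exponent for every $(p,q)$.

### 1.1 Related work

The interpolant and its regression drift are established (Albergo et al., 2023). For general couplings, Liu et al. (2025) assume an eighth displacement moment. Gentiloni Silveri et al. (2026) assume eighth endpoint moments and a score condition. The closest result is Han (2026, Theorem 3.1). These papers bound KL, which is stronger than TV, and we make no KL claim.

For Gaussian diffusions, Li and Yan (2024) prove an $\widetilde O(d/N)$ TV bound under a first data moment, and note that any positive moment suffices. Our upper bound borrows their killed auxiliary chain and their direct comparison of densities across one step. Our one-step estimate has linear growth in the displacement, and we localize it along straight lines. Our lower bounds show that their insensitivity to moments does not extend to two-endpoint couplings.

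Euler schemes with superlinear drift can have divergent moments (Hutzenthaler et al., 2011). Zhou (2026) produces this effect with slightly inaccurate scores. In those examples the scheme still converges in probability. Here the drift is exact and the output laws are not even tight.

**Table 1.** Early-stopped TV guarantees with exact drift, at fixed dimension, noise and stopping time. KL bounds are converted by Pinsker's inequality, and logarithms are omitted. $M_p$ is the $p$th displacement moment.

| Result | Assumption | TV guarantee |
|---|---|---|
| Liu et al. (2025) | $M_8$; interior start | $N^{-1/2}$ |
| Han (2026) | $M_p$, $2<p\le4$ | $N^{-(p-2)/4}$ |
| Han (2026) | $M_2$ | Fixed-law convergence |
| Theorem 3.1 | $M_1$, or $M_p$ and a source moment with $1/p+1/q\le2$ | Fixed-law convergence; sharp region |
| Theorem 3.2 | $M_p$, $1\le p\le2$ | $N^{-(p-1)}$; sharp exponent |
| Theorem 3.2 | $M_p$, $\frac12\le p\le2$; bounded source | $N^{-(2p-1)/3}$; sharp exponent |

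## 2 Setting and sampler

Fix $d\ge1$, $\varepsilon>0$ and $0<T<1$, and put $\delta=1-T$. For a Borel coupling $(X_0,X_1)\sim\pi$, write $U=X_1-X_0$ and $M_p=\mathbb E|U|^p$. With an independent standard Gaussian $Z$, set

$$
\begin{gathered}
I_t=X_0+tU,\qquad \sigma_t^2=2\varepsilon t(1-t),\qquad X_t=I_t+\sigma_tZ\sim\rho_t,\\
D_t=\frac{X_1-X_t}{1-t}=U-\frac{\sigma_tZ}{1-t}.
\end{gathered}
$$

We call $I_t$ the *center* of the pair. For $0<t\le T$, let $\mathbb E_x$ denote the posterior expectation given $X_t=x$. It tilts $\pi$ by $\exp(-|x-I_t|^2/2\sigma_t^2)$ and sets $Z=(x-I_t)/\sigma_t$.

A coupling is *admissible* if $\mathbb E_x|U|<\infty$ for all such $t$ and $x$. This only asks that the drift $b_t(x)=\mathbb E_xD_t$ exist. The drift is then smooth in $x$, since posterior means are ratios of everywhere finite Laplace transforms.

We use Han's geometric grid and true-source sampler:

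$$
\begin{gathered}
a=1-\delta^{1/N},\qquad t_k=1-(1-a)^k,\qquad h_k=t_{k+1}-t_k=a(1-t_k),\\
Y_0\sim\rho_0,\qquad Y_{k+1}=Y_k+h_k\widehat b_k(Y_k)+\sqrt{2\varepsilon h_k}\,G_k,\qquad Q_N=\operatorname{Law}(Y_N).
\end{gathered}
$$

The $G_k$ are fresh standard Gaussians and the $\widehat b_k$ are finite Borel functions. The drift error is

$$
\mathcal E=\sum_{k=0}^{N-1}h_k\int|\widehat b_k-b_{t_k}|^2\,d\rho_{t_k}.
$$

*Exact drift* means $\widehat b_k=b_{t_k}$. For $k\ge1$ the mean of the exact update is

$$
F_k(x)=x+h_kb_{t_k}(x)=(1-a)x+a\,\mathbb E_xX_1. \tag{1}
$$

The usual initial drift $b_0(X_0)=\mathbb E[U\mid X_0]$ may be undefined when $M_1=\infty$. Our fixed-law results hold for every finite Borel $b_0$ that does not depend on $N$. For uniform rates we use the usual choice when $p\ge1$, and $b_0=0$ when $p<1$. The rate lower bounds hold for either choice.

We say that EM is *consistent* at $\pi$ if $\mathrm{TV}(\rho_T,Q_N)\to0$ whenever $N\to\infty$ and $\mathcal E\to0$.

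## 3 Consistency and finite-step rates

The value $q=0$ means that no source condition is imposed, with $1/0=\infty$.

**Theorem 3.1 (Moment threshold).** *Let $0<p<\infty$ and $0\le q<\infty$. EM is consistent at every admissible coupling with $M_p<\infty$ and $\mathbb E|X_0|^q<\infty$ if and only if*

$$
p\ge1\qquad\text{or}\qquad \frac1p+\frac1q\le2. \tag{2}
$$

*More generally, $\pi$ is admissible and EM is consistent at $\pi$ whenever*

$$
M_p<\infty\ \text{for some }p>\tfrac12\qquad\text{and}\qquad \mathbb E\min\Big\{|U|,\sqrt{|X_0|\,|X_1|}\Big\}<\infty. \tag{3}
$$

Condition (3) holds for independent endpoints that each have a moment above $1/2$.

For rates, let $\Pi_{p,q}$ be the class of couplings with $M_p\le1$ and $\mathbb E|X_0|^q\le1$. For $q=\infty$ the second condition is $|X_0|\le1$. Define

$$
\gamma_1=\frac{q(2p-1)}{3q+2-p},\qquad \gamma_2=\frac{p(q-1)}{q-p}-\frac12,\qquad
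\gamma(p,q)=\begin{cases}\max\{p-1,\gamma_1\},&1\le p\le2,\\ \min\{\gamma_1,\gamma_2\},&p<1.\end{cases}
$$

We take limits at $q=\infty$ and set $\gamma_1=0$ at $q=0$.

**Theorem 3.2 (Worst-case exponent).** *Let $0<p\le2$ and $0\le q\le\infty$ satisfy (2). With exact drift,*

$$
\sup_{\pi\in\Pi_{p,q}}\mathrm{TV}(\rho_T,Q_N)=N^{-\gamma(p,q)+o(1)}. \tag{4}
$$

*The upper bound loses only a power of $\log N$, and a fitted drift adds at most $\sqrt{\mathcal E/8\varepsilon}$ to it. Moreover, for $1\le p\le2$, $N\ge2$ and $a\le1/2$, every coupling with $M_p<\infty$ satisfies*

$$
\mathrm{TV}(\rho_T,Q_N)\le\sqrt{\frac{\mathcal E}{8\varepsilon}}+C_T(d+\log N)\log N\left(\frac dN+\frac{M_p}{\varepsilon^{p/2}N^{p-1}}\right), \tag{5}
$$

*where $C_T$ depends only on $T$.*

At $p=2$, (5) is a uniform terminal rate for general second-moment couplings. Higher moments cannot improve its exponent. Indeed, for $X_0=X_1=0$ the output is Gaussian, and its variance exceeds $\sigma_T^2$ by $\sum_k(1-a)^{2(N-1-k)}2\varepsilon ah_k\asymp1/N$.

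### 3.1 Surviving mass and the proof

The upper bounds have three steps.

First, we discard a small part of $\rho_{t_k}$ so that $F_k$ maps the rest below the law of $X_{t_k}+h_kD_{t_k}$. The first-order change in density cancels against the Jacobian. Up to logarithms, the displacement contributes $\mathbb E\min\{s^2,s\}$ to the discarded mass, where $s=h_k|U|/\sigma_{t_k}$. The linear branch removes the need for a second moment.

Second, we kill the chain whenever it is discarded. The survivors are dominated by the true marginals, so both killing probabilities and drift errors can be evaluated under $\rho_{t_k}$. This gives (5).

Third, we also kill the chain when it leaves a linearly growing ball. A fast pair is then charged only while its center is in the ball. Its total charge is about $\sqrt{|U|}$ instead of $|U|$, apart from one term at its first grid time inside the ball. That term is controlled by $\sqrt{|X_0||X_1|}$.

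## 4 Escape for one fixed coupling

**Theorem 4.1 (Escape to infinity).** *Let $d=1$ and $0<\zeta<1$, and use the exact drift. In each case below there are an admissible coupling, independent of $N$, and a compact set $K$ with $\rho_0(K)\ge1-\zeta$ such that*

$$
\mathbb P\big(Y_N\ge\sqrt N\mid Y_0\in K\big)\longrightarrow1. \tag{6}
$$

*(a) Given a locally bounded Borel $\phi\ge0$ with $\phi(u)=o(u)$ at infinity, one can have $\mathbb E\phi(|U|)+\mathbb E\phi(|X_0|)<\infty$, with (6) along all integers.*

*(b) Given $0<p<1$ and $0\le q<\infty$ with $1/p+1/q>2$, one can have $M_p+\mathbb E|X_0|^q<\infty$, with (6) along powers of two.*

*(c) Given $0<p<1/2$, one can have $M_p<\infty$, a bounded source, and $U=0$ on $\{X_0\in K\}$. The coupling does not depend on $\varepsilon$ or $T$, and (6) holds along all integers.*

*In every case, $d\mathcal Y_t=b_t(\mathcal Y_t)\,dt+\sqrt{2\varepsilon}\,dW_t$ has a weak solution on $[0,T]$ with marginals $\rho_t$.*

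**One kick.** Consider a pair of mass $w$ that starts at distance $r$ and reaches the origin at time $t_1$. Its displacement is $u\asymp Nr$. It moves an Euler particle at the origin by about $wr$, while the noise has size $N^{-1/2}\asymp\sqrt{r/u}$. The kick dominates when $w\sqrt{ru}\gg1$. The moment assumptions allow $r\approx w^{-1/q}$ and $u\approx w^{-1/p}$, which explains the curve in (2).

**Why the particle does not return.** After the kick, the particle lies far in the Gaussian tail of its own component. There the posterior is dominated by rare bridges moving outward, and the particle follows them. The continuous process feels the passing pair only for its true crossing time, and keeps the correct marginals.

**Repeated kicks.** A train of $n$ fast pairs can visit a row of $n$ stationary pairs exactly at grid times. Each fast pair is then used $n$ times, and each stationary pair receives $n$ kicks. The case $n=1$ gives $\gamma_2$. Optimizing over $n$ gives $\gamma_1$ and $p-1$.

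## 5 Discussion

For TV consistency, the second displacement moment can be replaced by a first moment. The threshold approaches one half as the source gains moments. Below the threshold, the sampler can fail with no drift error at all.

The results concern the geometric grid at fixed $T<1$ and $\varepsilon>0$. The counterexamples use singular sources, and we do not claim that the dimension factor in (5) is sharp. For bounded sources, Theorems 3.1 and 4.1 decide fixed-law consistency for every $p\ne1/2$. The case $p=1/2$ remains open.

## A Notation and proof guide

Unless stated otherwise, $N$ is large, and $C,c>0$ may depend on $d,\varepsilon,T,p,q$. In Appendix D they may also depend on the fixed coupling. For $1\le k\le N$, with constants depending only on $T$,

$$
a\asymp h_k\asymp1/N,\qquad t_k\asymp k/N,\qquad \sigma_{t_k}^2\asymp\varepsilon k/N.
$$

We use the convex increasing function $\psi(s)=s^2/(1+s)$. For $s,s'\ge0$ and $\lambda\ge1$,

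$$
\begin{gathered}
\tfrac12\min\{s^2,s\}\le\psi(s)\le\min\{s^2,s\},\qquad s\le1+\psi(s),\\
\psi(\lambda s)\le\lambda^2\psi(s),\qquad \psi(s+s')\le2\psi(s)+2\psi(s').
\end{gathered}
$$

Appendices B and C prove the positive statements. Appendix D proves Theorem 4.1, whose part (b) gives necessity in Theorem 3.1. Appendix E proves the lower bound in (4).

The scalar examples extend to any $d$ by setting the other endpoint coordinates to zero. The posterior then depends only on the first coordinate.

## B One-step domination and the killed chain

**Lemma B.1 (One-step domination).** *Let $\pi$ be admissible, $a\le1/2$ and $1\le k<N$. Drop the index $k$, and write $\sigma=\sigma_t$ and $\nu=\operatorname{Law}(X_t+hD_t)$. For $\Lambda\ge7\sqrt d$, put $\omega=e^{|Z|/\Lambda}$. There is a Borel $g:\mathbb R^d\to[0,1]$ such that $F_\#(g\rho_t)\le\nu$, $h|b_t|\le\sigma$ on $\{g>0\}$, and, for every Borel set $B$,*

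$$
\int_B(1-g)\,d\rho_t\le C\Lambda^2\,\mathbb E\big[\omega^4\psi(h|U|/\sigma);\,X_t\in B\big]+C\Lambda^4a^2+e^{-\Lambda^2/9}. \tag{7}
$$

*Here $C$ is universal, and $\mathbb E\omega^6\le C$.*

*Proof.* **Two identities.** Under $\mathbb E_x$ put

$$
A=\frac{hD_t}{(1-a)\sigma},\qquad W=A-\mathbb E_xA,\qquad H=\mathbb E_x[WZ^\top].
$$

The posterior at $x+\sigma z$ is the posterior at $x$ tilted by $e^{-z\cdot Z}$. By (1) and $\mathbb E_xW=0$,

$$
\frac{F(x+\sigma z)-F(x)}{(1-a)\sigma}=z+\frac{\mathbb E_x[W(e^{-z\cdot Z}-1)]}{\mathbb E_xe^{-z\cdot Z}}. \tag{8}
$$

In particular, $\nabla F=(1-a)(\mathrm{Id}-H)$.

Next, $X_t+hD_t=I_t+hU+(1-a)\sigma Z$, so $\nu$ is a Gaussian mixture with variance $(1-a)^2\sigma^2$. Under $\mathbb E_x$ we have $F(x)-I_t-hU=(1-a)\sigma(Z-W)$. Dividing the two mixture densities gives

$$
R(x):=\frac{\nu(F(x))\det\nabla F(x)}{\rho_t(x)}=\mathbb E_x\big[e^{Z\cdot W-|W|^2/2}\big]\det(\mathrm{Id}-H). \tag{9}
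$$

**The good set.** Define

$$
m=\mathbb E_x[|A|\omega^2],\qquad \Gamma=\Lambda^2\mathbb E_x[\omega^4\psi(|A|)],\qquad \mathcal G=\{x:\mathbb E_x\omega^2\le9,\ \Lambda m\le1/40\}.
$$

Jensen's inequality gives $\psi(\Lambda m)\le\Lambda^2\psi(m)\le\Gamma$. Since $|W|\le|A|+m$ and $1+|Z|\le\Lambda\omega$, on $\mathcal G$ we have

$$
\mathbb E_x[|W||Z|\omega]\le10\Lambda m\le\tfrac14,\qquad (\Lambda m)^2\le2\Gamma,\qquad \mathbb E_x[(1+|Z|)\psi(|W|)]\le8\Gamma. \tag{10}
$$

**Injectivity.** On $\mathcal G$, $h|b_t|\le\sigma m\le\sigma/(40\Lambda)$. Suppose that $x$ and $x+\sigma z$ lie in $\mathcal G$ and have the same image. Then $|z|\le1/\Lambda$. Hence $|e^{-z\cdot Z}-1|\le|z||Z|\omega$ and $\mathbb E_xe^{-z\cdot Z}\ge1/\mathbb E_x\omega\ge1/3$. The last term of (8) has norm at most $3|z|/4$, which forces $z=0$.

**Cancellation.** For all vectors $z,w$,

$$
e^{z\cdot w-|w|^2/2}\ge1+z\cdot w-2(1+|z|)\psi(|w|).
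$$

For $|w|\le1$ this follows from $e^s\ge1+s$. For $|w|\ge1$ the right side is nonpositive. On $\mathcal G$, the first factor in (9) is therefore at least $1+\operatorname{tr}H-16\Gamma$.

By (10), both $|\operatorname{tr}H|$ and $\|H\|_F$ are at most $10\Lambda m\le1/4$. The series for $\log\det$ gives $\det(\mathrm{Id}-H)\ge1-\operatorname{tr}H-\|H\|_F^2>0$. The trace terms cancel in the product, so $R\ge1-C\Gamma$ on $\mathcal G$.

Set $g=\mathbf 1_{\mathcal G}\min\{1,R\}$. Injectivity and change of variables give $F_\#(g\rho_t)\le\nu$.

**The discarded mass.** If $\Lambda m>1/40$, then $\Gamma\ge\psi(1/40)$. Thus $1-g\le C\Gamma+\mathbf 1\{\mathbb E_x\omega^2>9\}$ everywhere.

On $\{|Z|>\Lambda\}$ we have $\omega^6\le e^{|Z|^2/8}$. Since $\mathbb Ee^{|Z|^2/4}=2^{d/2}$,

$$
\mathbb E[\omega^6;|Z|>\Lambda]\le2^{d/2}e^{-\Lambda^2/8}\le e^{-\Lambda^2/9}.
$$

This bounds $\mathbb E\omega^6$. Because $\omega^2<8$ when $|Z|\le\Lambda$, it also gives $\rho_t\{\mathbb E_x\omega^2>9\}\le e^{-\Lambda^2/9}$.

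Finally, $|A|\le2h|U|/\sigma+2a|Z|$, so $\psi(|A|)\le8\psi(h|U|/\sigma)+8a^2\Lambda^2\omega^2$. Integrating $\Gamma$ over $B$ proves (7). ∎

Choose Borel sets $B_k$ and numbers $\Lambda_k\ge7\sqrt d$, and let $g_k$ be given by the lemma. Following Li and Yan (2024), attach a killing mark to the exact-drift chain. At each $k\ge1$, let $f_k$ be the subdensity of particles that arrive alive, and apply these rules in order:

1. Keep the particle with probability $\min\{1,\rho_{t_k}/f_k\}$, evaluated at $Y_k$.
2. If $k<N$ and $Y_k\notin B_k$, kill it. Call this an *exit*.
3. If $k<N$, keep it with probability $g_k(Y_k)$.

After the first rule, the surviving sublaw is at most $\rho_{t_k}$. Write $\Delta$ for the TV distance between $\rho_{t_1}$ and the law of the exact-drift $Y_1$.

**Lemma B.2 (Killed chain).** *For $N\ge2$ and $a\le1/2$,*

$$
\mathrm{TV}(\rho_T,Q_N)\le\sqrt{\frac{\mathcal E}{8\varepsilon}}+\Delta+\frac{C_T\sqrt d\log N}N+\sum_{k=1}^{N-1}\int_{B_k}(1-g_k)\,d\rho_{t_k}+\mathbb P(\text{exit}). \tag{11}
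$$

*For any $b_0$, and for the usual $b_0$ respectively,*

$$
\Delta\le \mathbb E\min\Big\{1,\frac{a|U-b_0(X_0)|}{\sigma_{t_1}}\Big\}+C\sqrt d\,a,\qquad
\Delta\le C\,\mathbb E\psi\Big(\frac{a|U|}{\sigma_{t_1}}\Big)+C\sqrt d\,a. \tag{12}
$$

*Proof.* As in Han (2026, Appendix C), the identity $(1-a)^2\sigma_{t_k}^2+2\varepsilon h_k(1-a)=\sigma_{t_{k+1}}^2$ relates $\nu_k$ to the next marginal. With Lemma B.1 it gives

$$
f_{k+1}\le\nu_k*N(0,2\varepsilon h_k\mathrm{Id})=\rho_{t_{k+1}}*N(0,2\varepsilon ah_k\mathrm{Id}).
$$

The last convolution raises each component variance by a relative amount at most $C_T/(Nk)$. The first rule therefore removes at most $C_T\sqrt d/(Nk)$ at step $k+1$, and $\Delta$ at step one. So the last four terms of (11) bound the total killing probability $\kappa$. By domination, for every Borel set $E$,

$$
\mathbb P(Y_N\in E,\ \text{alive})\ge\rho_T(E)-\kappa.
$$

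Now consider a second marked chain with the same killing functions. It uses $\widehat b_k$ while alive and $b_{t_k}$ afterwards. The relative entropy of the first marked chain with respect to the second is

$$
\sum_k\frac{h_k}{4\varepsilon}\,\mathbb E\big[|\widehat b_k-b_{t_k}|^2(Y_k);\ \text{alive}\big]\le\frac{\mathcal E}{4\varepsilon}.
$$

The surviving terminal sublaw of the second chain is at most $Q_N$. Pinsker's inequality proves (11).

For (12), changing the first Euler variance to $\sigma_{t_1}^2$ costs at most $C\sqrt d\,a$. The remaining difference is a Gaussian shift by $w=a(U-b_0)/\sigma_{t_1}$ standard deviations. This gives the first bound.

For the usual $b_0$, the shift is centered given $X_0$. The standard Gaussian density $\varphi$ satisfies

$$
\|\varphi(\cdot-w)-\varphi+w\cdot\nabla\varphi\|_1\le\min\{|w|^2/2,\,2|w|\}.
$$

Averaging and conditional Jensen give the second bound. ∎

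## C Proof of the upper bounds

### C.1 Unrestricted sources

Take $B_k=\mathbb R^d$ and $\Lambda_k^2=49d+18\log N$. There are no exits, and $\omega$ is independent of $U$. For $1\le p\le2$ we have $\psi(s)\le s^p$, so

$$
\sum_{k=1}^{N-1}\mathbb E\psi\Big(\frac{h_k|U|}{\sigma_{t_k}}\Big)\le C_TM_p\sum_{k=1}^{N-1}(\varepsilon Nk)^{-p/2}\le\frac{C_TM_p\log N}{\varepsilon^{p/2}N^{p-1}}.
$$

Together with (7), (11) and (12), this proves (5).

### C.2 Localization

Choose $\ell\ge\log N$, $1\le v\le N$ and $\lambda\ge49d$. Set

$$
L_k=\ell+vt_k,\qquad B_k=\{|x|\le8L_k\},\qquad \Lambda_k^2=\lambda\log(ek).
$$

Only single-time laws of $X_t$ enter our estimates, so we use one $Z$ for all times. Write $u=|U|$, $r=|X_0|$, $\ell'=\ell+\sqrt\varepsilon|Z|$ and $\psi_k=\psi(u/\sqrt{Nk})$. If $X_{t_k}\in B_k$, then $k$ belongs to

$$
J=\{1\le k<N:\ |I_{t_k}|\le8(\ell'+vt_k)\}.
$$

With the maximum of the empty set equal to zero, define

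$$
S_N=\max\{\Lambda_k^2\psi_k:\ 1\le k<N,\ |I_{t_k}|\le\delta ut_k/4\}.
$$

**Lemma C.1 (Cost of one pair).** *For every endpoint pair and every $Z$,*

$$
\sum_{k\in J}\Lambda_k^2\psi_k\le S_N+C\lambda\log^2N\Big[\min\Big\{\frac{u^2}N,\sqrt{u\ell'}\Big\}+\min\{u,v\}\min\Big\{\frac uN,1\Big\}\Big], \tag{13}
$$

$$
\sum_{k\in J}\frac{h_ku}{L_k}\le C\frac{\ell'}\ell\log\Big(2+\frac v\ell\Big)+C\sum_{k\in J}\psi_k. \tag{14}
$$

*Proof.* Assume that $J$ is nonempty, with first element $i$ and last element $j$. Then

$$
u(t_j-t_i)\le16(\ell'+vt_j). \tag{15}
$$

The left side of (13) is always at most $C\lambda\log^2N\cdot u^2/N$. This settles the case $u\le64v/\delta$. For larger $u$, it remains to prove (13) with $\sqrt{u\ell'}$ in place of the first minimum.

If $vt_j\le\ell'$, then (15) gives $j-i\le CN\ell'/u$. Hence

$$
\sum_{i<k\le j}\psi_k\le2u\sqrt{(j-i)/N}\le C\sqrt{u\ell'}.
$$

If $vt_j>\ell'$, then $t_j-t_i\le32vt_j/u\le t_j/2$, so $j-i\le Cvi/u$. Hence

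$$
\sum_{i<k\le j}\psi_k\le(j-i)\psi_i\le Cv\min\{u/N,1\}.
$$

Only the term $k=i$ remains. If $ut_i\le64\ell'/\delta$, then $\psi_i\le Cu\sqrt{t_i}\le C\sqrt{u\ell'}$. Otherwise $|I_{t_i}|\le8\ell'+8vt_i\le\delta ut_i/4$, and $\Lambda_i^2\psi_i\le S_N$. This proves (13).

For (14), if $u\le64v$ the sum is at most $64\int_0^1v\,dt/(\ell+vt)$. If $u>64v$, then (15) gives $u(t_j-t_i)\le22(\ell'+vt_i)$. The terms with $k<j$ then sum to at most $22\ell'/\ell$. The last term is at most $Cu/N\le C(1+\psi_j)$. ∎

**Lemma C.2 (Exits).** *Put $\tau=\mathbb P(r>\ell\text{ or }u>v)$. Then*

$$
\mathbb P(\text{exit})\le C\log(2+v/\ell)\,(\tau+N^{-1})+C\,\mathbb E\sum_{k\in J}\psi_k.
$$

*Proof.* Let $\mathcal B=\{r>\ell\}\cup\{u>v\}\cup\{\sqrt\varepsilon|Z|>\ell\}$. Off this event, $|X_{t_k}|\le2L_k$ for every $k$. Independence and $\ell\ge\log N$ give

$$
\mathbb P(\mathcal B)\le\mathbb E[\ell'/\ell;\mathcal B]\le C(\tau+N^{-1}).
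$$

The probability of passing the first rule at step one with $|Y_1|>4L_1$ is at most $\mathbb P(\mathcal B)$. The probability that some partial sum of the Euler noise exceeds $\ell/2$ in norm is at most $Ce^{-c\ell^2}\le C/N$.

Suppose that neither event occurs and that the particle exits at step $n$. Let $j\ge1$ be the last earlier step with $|Y_j|\le4L_j$. Then $|Y_n-Y_j|>4L_n$. The noise accounts for at most $\ell$ of this distance. By Lemma B.1, the drift at step $j$ accounts for at most $\sigma_{t_j}\le\ell$. Therefore

$$
\sum_{j<k<n}\frac{h_k|b_{t_k}(Y_k)|}{L_k}\ge1.
$$

At these steps the particle is alive and $4L_k<|Y_k|\le8L_k$. Markov's inequality and domination by $\rho_{t_k}$ bound the probability by

$$
\sum_k\frac{h_k}{L_k}\mathbb E\big[|D_{t_k}|;\,4L_k<|X_{t_k}|\le8L_k\big]\le\mathbb E\Big[\mathbf 1_{\mathcal B}\sum_{k\in J}\frac{h_k(u+C|Z|)}{L_k}\Big].
$$

Now apply (14). ∎

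Let $1/2\le p\le2$ and $\gamma_0=(2p-1)/3$. A weighted geometric mean gives

$$
\min\{u^2/N,\sqrt{u\ell'}\}\le u^pN^{-\gamma_0}(\ell')^{(2-p)/3}.
$$

Also $\min\{u,v\}\min\{u/N,1\}\le u^p\Theta$, where $\Theta=v^{2-p}/N$ for $p\ge1$ and $\Theta=vN^{-p}$ for $p\le1$.

Insert (7) and Lemmas C.1 and C.2 into (11). To average over $Z$, use $\omega^4\le e^{|Z|}$ and $\ell'\le\ell(1+\sqrt\varepsilon|Z|)$. We obtain

$$
\begin{aligned}
\mathrm{TV}(\rho_T,Q_N)\le{}&\sqrt{\frac{\mathcal E}{8\varepsilon}}+\Delta+\sum_{k=1}^{N-1}(ek)^{-\lambda/9}+C\tau\log(2+v/\ell)+C\,\mathbb ES_N\\
&+C\lambda^2\log^2N\,\big[N^{-1}+M_pN^{-\gamma_0}\ell^{(2-p)/3}+M_p\Theta\big].
\end{aligned} \tag{16}
$$

### C.3 Fixed-law consistency

If $|I_t|\le\delta ut/4$ for some $0<t\le T$, the triangle inequality gives

$$
\tfrac34ut\le r\le\tfrac54ut,\qquad |X_1|\ge\tfrac34\delta u. \tag{17}
$$

Assume (3), and put $V=\min\{u,\sqrt{r|X_1|}\}$. By (17), $u\le C_t(V+|I_t|)$ for every pair. The Gaussian likelihood times $|I_t|$ is bounded, so $\pi$ is admissible. This step uses only $\mathbb EV<\infty$.

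Suppose that $u>0$ and that $k$ occurs in the definition of $S_N$. Then (17) gives $r>0$, $k\asymp Nr/u$, and

$$
\Lambda_k^2\psi_k\le\lambda\log(ek)\,\frac{u\sqrt{k/N}}k\le C\lambda V\,\frac{\log(ek)}k.
$$

For fixed $\lambda$, it follows that $S_N\le C\lambda V$ and $S_N\to0$ for every pair. Dominated convergence gives $\mathbb ES_N\to0$.

We may assume $1/2<p\le1$. Take $\ell=v=\log N$ in (16). Then $\tau\to0$, the second line tends to zero, and $\Delta\to0$ by (12). If $\mathcal E\to0$, we conclude that

$$
\limsup_N\mathrm{TV}(\rho_T,Q_N)\le\sum_{k\ge1}(ek)^{-\lambda/9}.
$$

Letting $\lambda\to\infty$ proves consistency.

Finally, (2) implies (3) when $q<\infty$. This is immediate for $p\ge1$. Otherwise $p>1/2$, $q>1$ and $\mathbb E|X_1|^p<\infty$. Hölder's inequality with exponents $2q$ and $2p$ then gives $\mathbb E\sqrt{|X_0||X_1|}<\infty$. ∎

### C.4 Uniform rates

The exponent $p-1$ comes from (5), which also covers $q=0$. For $q>0$, use (16) with

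$$
\lambda=49d+18\log N,\qquad v=N^{\gamma_0/p},\qquad \ell=\max\{\log N,N^{\gamma_1/q}\}.
$$

We have $\gamma_1\le\gamma_0\le p/2$. The terms are bounded as follows.

- By (12), $\Delta\le CN^{-p/2}$. The sum over $k$ is at most $1/N$.
- Markov's inequality gives $\tau\le2N^{-\gamma_1}$.
- The identity $\gamma_0-(2-p)\gamma_1/(3q)=\gamma_1$ gives $N^{-\gamma_0}\ell^{(2-p)/3}\le N^{-\gamma_1}\log N$.
- We have $\Theta\le N^{-\gamma_0}$, because $v\le N^{1/2}$ for $p\le2$ and $v\le N^{1/3}$ for $p\le1$.

It remains to bound $\mathbb ES_N$. For $p\ge1$, use $\psi_k\le u^pN^{-p/2}$. For $p<1$, let $\vartheta=\gamma_2+1/2$, so that $\vartheta/p+(1-\vartheta)/q=1$. At an index occurring in $S_N$, (17) gives $u\le CNr$. Hence

$$
\psi_k\le u/\sqrt N\le CN^{-\gamma_2}u^\vartheta r^{1-\vartheta}.
$$

Hölder's inequality gives $\mathbb ES_N\le CN^{-\gamma_2}\log^2N$. This proves the upper bound in (4). ∎

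## D Proof of the escape theorem

Let $P_\alpha$ be the law with density $\alpha(1+y)^{-1-\alpha}$ on $y>0$.

### D.1 A displaced particle escapes

**Lemma D.1.** *Let $\pi$ be an admissible scalar coupling with $X_0\le0$. Suppose that it dominates a positive multiple of $\delta_{x_*}\otimes P_\alpha$ for some $x_*\le0$ and $\alpha>0$. Fix $j\ge1$. There are events of probability tending to one, depending only on $G_j,G_{j+1},\dots$, on which*

$$
Y_j\ge N^{-1/2}\log N\quad\Longrightarrow\quad Y_N\ge\sqrt N.
$$

*Proof.* For $t=t_k$ with $k\ge1$, and $0\le x\le N$, the Pareto component gives

$$
\sqrt{2\pi}\,\sigma_t\rho_t(x)\ge e^{-1/2}\,\mathbb P(x\le I_t\le x+\sigma_t)\ge N^{-C}.
$$

The reciprocal of the left side is $\mathbb E_xe^{Z^2/2}$. Jensen's inequality therefore gives $\mathbb E_xI_t\ge x-C\sigma_t\sqrt{\log N}$.

The map $x\mapsto\mathbb E_xI_t$ is nondecreasing, since its derivative is $\operatorname{Var}_x(I_t)/\sigma_t^2$. Also $X_1\ge I_t/t$, and $1-a+a/t_k=t_{k+1}/t_k$. By (1), for every $y\ge x$,

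$$
\frac{F_k(y)}{t_{k+1}}\ge\frac x{t_k}-C\sqrt{N\log N}\,k^{-3/2}. \tag{18}
$$

Define $V_j=N^{-1/2}\log N/t_j\asymp\sqrt N\log N$ and

$$
V_{k+1}=V_k-C\sqrt{N\log N}\,k^{-3/2}+\frac{\sqrt{2\varepsilon h_k}}{t_{k+1}}G_k.
$$

The deterministic decrements sum to $O(\sqrt{N\log N})$, and the total noise variance is $O(N)$. By Kolmogorov's maximal inequality, all $V_k$ lie in $[V_j/2,2V_j]$ with probability tending to one.

On that event, (18) with $x=t_kV_k$ gives $Y_k\ge t_kV_k$ by induction. Thus $Y_N\ge TV_j/2\ge\sqrt N$. ∎

### D.2 Parts (a) and (b)

Let $\mathcal N$ be an infinite set of integers $n\ge2$, and put $a_n=1-\delta^{1/n}$. For $r_n>0$, define

$$
w_n=\frac{\log^2n}{r_n\sqrt n},\qquad
\pi=\Big(1-\sum_{n\in\mathcal N}w_n\Big)\delta_0\otimes P_2+\sum_{n\in\mathcal N}w_n\,\delta_{(-r_n,\ r_n/a_n-r_n)}.
$$

We will arrange $\sum w_n\le\zeta$, and take $K=\{0\}$.

The $n$th atom has $U=r_n/a_n$ and $I_t=U(t-a_n)$. Since $a_n\to0$, we have $|U|\le C_t(1+|I_t|)$ almost surely for each $t>0$. So $\pi$ is admissible.

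On the grid with $N\in\mathcal N$ steps, the $N$th atom has center zero at time $t_1$. Its posterior weight at $x$ is at least $w_Ne^{-x^2/2\sigma_{t_1}^2}$. All targets are nonnegative, so (1) gives

$$
Y_2\ge(1-a)Y_1+(1-a)\frac{\log^2N}{\sqrt N}\,e^{-Y_1^2/2\sigma_{t_1}^2}+\sqrt{2\varepsilon h_1}\,G_1.
$$

Given $Y_0=0$, the variable $Y_1/\sigma_{t_1}$ converges in law to a standard Gaussian. Hence $Y_2\ge N^{-1/2}\log N$ with probability tending to one. Lemma D.1 gives (6) along $\mathcal N$.

For (a), first replace $\phi(u)$ by $\phi(u)+\sqrt u$. Take all $n\ge2$, and choose $r_n$ so large that

$$
w_n\big(1+\phi(r_n)+\phi(r_n/a_n)\big)\le\zeta2^{-n}.
$$

This is possible because $\phi(u)=o(u)$. The law $P_2$ has a finite mean, so its contribution to the moment is finite.

For (b), the assumptions allow us to choose $0<\vartheta<1$ with $1-1/q<\vartheta<1/p-1$. Define $\beta>0$ by $2\beta+1=1/\vartheta$. Then

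$$
q\beta<\beta+\tfrac12,\qquad p(\beta+1)<\beta+\tfrac12.
$$

With $r_n=n^\beta$, the quantities $w_n$, $w_nr_n^q$ and $w_n(r_n/a_n)^p$ all decay polynomially. Take $\mathcal N$ to be the sufficiently large powers of two. ∎

### D.3 Part (c)

Choose $p<\alpha<s/2<1/2$. Let $K\subset[-1,0]$ be the symmetric Cantor set of dimension $s$, with its natural probability measure $\mu$. Thus $\mu[x-R,x+R]\asymp R^s$ for $x\in K$ and $R\le1$. With $S\sim\mu$, set

$$
\pi=(1-\zeta)\operatorname{Law}(S,S)+\zeta\,\delta_{-5}\otimes P_\alpha.
$$

The source is bounded, so $\pi$ is admissible. Also $M_p<\infty$.

Let $t\in\{t_1,t_2\}$. The Cantor part contributes the density $f_t=(1-\zeta)\mu*N(0,\sigma_t^2)$. Uniformly for $x\in[-2,1]$, the Pareto part contributes

$$
\beta_t(x)=(1+o(1))\,\zeta\alpha t^\alpha(x+5)^{-1-\alpha},
$$

and its posterior mean of $tX_1$ is $x+5+o(1)$. Both statements follow by substituting $y'=ty$ in the Gaussian convolution. Thus, for $k=1,2$,

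$$
F_k(x)=x+\frac{x+5+o(1)}k\,\frac{\beta_{t_k}(x)}{\beta_{t_k}(x)+f_{t_k}(x)}+O(1/N). \tag{19}
$$

**The first kick.** Condition on $Y_0=x_0\in K$, and write $\sigma=\sigma_{t_1}$. Then $(Y_1-x_0)/\sigma\Rightarrow Z$.

The measures $\mu_N(\cdot)=\sigma^{-s}\mu(x_0+\sigma\,\cdot)$ satisfy $\mu_N[-R,R]\le CR^s$ for all $R$, and $\mu_N[-1,1]\ge c$. Every subsequence therefore has a further subsequence along which $\mu_N*\varphi$ converges locally uniformly to $\Psi=\mu_\infty*\varphi$, where $\mu_\infty\ne0$ has the same growth bound. It suffices to work along such a subsequence.

The function $\Psi$ is positive and real analytic. It is not constant, since $\int_{-R}^R\Psi=O(R^s)$ as $R\to\infty$.

Put $\kappa=t_1^\alpha\sigma^{1-s}$. Then $\kappa\to0$ and $\kappa/\sigma\asymp N^{s/2-\alpha}$. By (19), for a constant $c_0>0$ depending on $x_0$,

$$
(Y_2-x_0)/\kappa\ \Rightarrow\ c_0/\Psi(Z).
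$$

The limit has a density, because $\Psi'$ has isolated zeros.

**Landing in a gap.** Fix $0<\eta<1<R$. The points of $[-R,R]$ within $\eta$ of $(K-x_0)/\kappa$ are covered by at most $C(R/\eta)^s$ intervals of length $4\eta$. Their total length is $O(R^s\eta^{1-s})$.

Weak convergence to a law with a density is uniform over intervals. Let $N\to\infty$, then $\eta\to0$, then $R\to\infty$. Since $\sigma\log N=o(\kappa)$, we obtain

$$
\mathbb P\big(\operatorname{dist}(Y_2,K)\ge\sigma\log N\big)\to1.
$$

**The second kick.** On this event $f_{t_2}(Y_2)$ is smaller than every power of $1/N$, while $\beta_{t_2}\asymp N^{-\alpha}$. By (19), $Y_3\to x_0+(x_0+5)/2\ge1$ in probability. Apply Lemma D.1 with $j=3$, and integrate over $x_0$. ∎

### D.4 The continuous process

We use the following case of Bogachev et al. (2021, Theorem 1.1). Let $\rho_t$ be a weakly continuous probability solution of $\partial_t\rho=-\nabla\cdot(b\rho)+\varepsilon\Delta\rho$ with

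$$
\int_0^T\!\!\int\frac{|b_t(x)|}{1+|x|}\,\rho_t(dx)\,dt<\infty.
$$

Then $\rho_t$ is the marginal flow of a solution of the corresponding martingale problem.

In all three examples some positive displacement moment is finite. We have $1+|I_t|\le(1+|X_t|)(1+\sqrt\varepsilon|Z|)$ and $\int_0^1|U|\,dt/(1+|I_t|)\le2\log(1+|U|)$. Therefore

$$
\mathbb E\int_0^T\frac{|D_t|}{1+|X_t|}\,dt\le C\big(1+\mathbb E\log(1+|U|)\big)<\infty.
$$

Each pinned bridge solves the forward equation with drift $D_t$. The last bound allows these equations to be averaged over $\pi$, and verifies the integrability condition. This completes the proof of Theorem 4.1. ∎

## E Proof of the rate lower bounds

### E.1 A train of fast pairs

**Lemma E.1.** *Fix $A>0$. Let the integer $n$ and the numbers $u,m$ depend on $N$ and satisfy*

$$
1\le n=o(N),\qquad N^{-A}\le m\le\tfrac12,\qquad \frac{4w}{\delta a}\le u\le N^A,\qquad\text{where } w=\sqrt{t_n}\log N.
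$$

*Put $\theta=w/(ut_n)\le1/4$. For large $N$ there is a finitely supported scalar coupling with exact-drift error $\mathrm{TV}(\rho_T,Q_N)\ge m/5$. It consists of:*

- *mass at most $2\theta m$ with $|U|\le2u$ and $|X_0|\le3ut_n$;*
- *mass at most $m$ with $U=0$ and $|X_0|\le w+u(t_n-t_1)$;*
- *the remaining mass at $X_0=X_1=0$.*

*Proof.* **Construction.** For every integer $j$, put

$$
x_j=u-u(1-a)^j,\qquad z_j=x_j+w(1-a)^j.
$$

Both sequences increase, and $x_{j+1}-x_j\ge4w$ for $j\le N$. Use the following pairs.

| Name | Pairs $(X_0,X_1)$ | Mass of each | Center at $t_k$ |
|---|---|---|---|
| Residents | $(x_j,x_j)$, $1\le j\le n$ | $(1-\theta)m/n$ | $x_j$ |
| Train | $(x_{-i},u)$, $0\le i<n$ | $\theta m/n$ | $x_{k-i}$ |
| Collector | $(z_{-n},u)$ | $\theta m/n$ | $z_{k-n}$ |
| Background | $(x_1-w,x_1-w)$ | The remainder | $x_1-w$ |

For large $N$ we have $t_n\le1/10$. Translating by $w-x_1$ then gives the three stated properties. We work before this translation.

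**The ideal trajectory.** Start at $Y_0=x_j$ with $1\le j\le n$. Both choices of $b_0$ vanish there. A train pair is centered at $x_j$ exactly when $j\le k<j+n$. Define $y_0=x_j$ and $y_{k+1}=(1-a)y_k+ag_k$, where

$$
g_k=\begin{cases}x_j,&k<j,\\ (1-\theta)x_j+\theta u,&j\le k<j+n,\\ u,&k\ge j+n.\end{cases}
$$

For $j\le k\le j+n$ we have $y_k=x_j+\theta(u-x_j)t_{k-j}$. The choice of $\theta$ gives $y_{j+n}=z_j$. From then on $y_k=z_{k-n}$, so the trajectory follows the collector.

**Noise.** Let $\xi_0=0$ and $\xi_{k+1}=(1-a)\xi_k+\sqrt{2\varepsilon h_k}G_k$. Its variance is at most $2\varepsilon t_k$. With probability tending to one, $|\xi_k|\le\sqrt{t_k}\log N/20$ for all $k\le N$. On this event we show by induction that

$$
|Y_k-\xi_k-y_k|\le kN^{-3}. \tag{20}
$$

The left side is zero for $k=0,1$.

Put $\kappa_k=\max\{1,k/2n\}$. Concavity gives $t_k\le2\kappa_kt_n$. Hence (20) implies

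$$
|Y_k-y_k|\le w\kappa_k/10,\qquad\text{while}\qquad \sigma_{t_k}^2\le4\varepsilon\kappa_kt_n.
$$

If $k<j+n$, then $Y_k\in[x_j-0.1w,\ x_j+1.1w]$. Every center other than $x_j$ is at most $x_j-w$ or at least $x_j+4w$. Its squared distance from $Y_k$ exceeds that of $x_j$ by at least $w^2/2$.

If $k\ge j+n$, every resident or background center is at least $0.9w\kappa_k$ from the collector. For $k\le2n$ this holds because $z_{k-n}-x_{k-n}\in[0.9w,w]$. For $k>2n$ it holds because

$$
z_{k-n}-x_n\ge4w(k-2n)\ge2w\kappa_k. \tag{21}
$$

The squared distance of such a center from $Y_k$ thus exceeds that of the collector by at least $w^2\kappa_k^2/2$. All the other pairs have target $u$.

All inverse masses and all coordinates are polynomially bounded in $N$. In both cases, the pairs with excess distance have total posterior weight at most $N^Ce^{-\log^2N/(16\varepsilon)}$. The remaining pairs have posterior target mean exactly $g_k$. Therefore $|\mathbb E_{Y_k}X_1-g_k|\le N^{-3}$, and (1) closes the induction.

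**A separating event.** Let $E=[x_n+w\kappa_N,\infty)$. By (20) and (21),

$$
Q_N(E)\ge(1-\theta)m(1-o(1)).
$$

Since $w\kappa_N\ge\sqrt{T/2}\log N$, the stationary pairs contribute $o(m)$ to $\rho_T(E)$. Hence $\rho_T(E)\le2\theta m+o(m)$. The difference is at least $(1/4-o(1))m$. ∎

### E.2 Choice of parameters

Take $m=N^{-\gamma'}$ with $\gamma'>0$. Write $\approx$ for equality up to constants and powers of $\log N$.

**Long trains.** For $0<\beta<1$, take $n=\lceil N^{1-\beta}\rceil$ and $u=4w/(\delta a)$. Then

$$
u\approx N^{1-\beta/2},\qquad \theta\approx N^{\beta-1},\qquad ut_n\approx N^{1-3\beta/2}.
$$

The coupling has $M_p\le Cm\theta u^p$ and, for $0<q<\infty$, $\mathbb E|X_0|^q\le Cm(ut_n)^q$. It therefore belongs to $\Pi_{p,q}$ for large $N$ if

$$
\gamma'>\max\{p-1+\beta(1-p/2),\ q(1-3\beta/2)\}.
$$

For $q=\infty$, the second requirement is replaced by $\beta>2/3$.

- If $q\le p-1$, let $\beta\downarrow0$. Every $\gamma'>p-1$ is attained.
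- If $p-1<q<\infty$, take $\beta=2(q+1-p)/(3q+2-p)\in(0,2/3]$. Both entries of the maximum equal $\gamma_1$.
- If $q=\infty$, let $\beta\downarrow2/3$. Every $\gamma'>\gamma_1=(2p-1)/3$ is attained.

**One kick.** For $p<1$ and $q<\infty$, take $n=1$ and $u=N^{1+\beta}$ with $\beta=p/(q-p)$. The residents lie within $w=o(1)$ of the origin, and $\theta\approx N^{-1/2-\beta}$. Moreover,

$$
\theta u^p\approx\theta(ut_1)^q\approx N^{\gamma_2}.
$$

The coupling belongs to $\Pi_{p,q}$ for large $N$ whenever $\gamma'>\gamma_2$. For $q=\infty$ we have $\gamma_2\ge\gamma_1$, so long trains suffice.

Thus, for every $\gamma'>\gamma(p,q)$ and all large $N$, the supremum in (4) is at least $N^{-\gamma'}/5$. This completes the proof of Theorem 3.2. ∎
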